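# One Descent or Two? The Shape of the Learning Curve for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Early stopping presumes that the generalization error, once it starts to rise, will not fall again. We ask whether this is true for a linear classifier trained by gradient descent on a large dimensional Gaussian mixture, the model whose learning curve was computed by Liao and Couillet. Without weight decay, we prove that the curve has at most one turning point, for every signal strength, label noise level and initialization variance. When the dimension exceeds the sample size, the turning point disappears at an explicit critical variance. These conclusions hold for gradient flow and for constant step sizes up to a sharp bound. With weight decay, a second descent is possible if and only if the dimension-to-sample ratio exceeds one. In that case, a sufficiently small weight decay turns any U-shaped curve into a double descent.

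## 1. Introduction

The test error of a neural network is usually pictured as a U-shaped function of training time, and training is stopped at the bottom of the U. Deep networks can violate this picture, notably under label noise: the error falls, rises and falls again (Nakkiran et al., 2020). This *epoch-wise double descent* has been reproduced in linear models whose features are learned at different speeds (Heckel & Yilmaz, 2021) or whose noise affects only the large eigenvalues (Stephenson & Lee, 2021).

Random matrix theory gives exact learning curves for many such models (Advani & Saxe, 2017; Ali et al., 2019; Bodin & Macris, 2022), but much less is proved about their shape. For regression, there are bounds on the optimal stopping time (Shen et al., 2022) and sufficient conditions for early stopping to help or not (Sonthalia et al., 2024). Stephenson & Lee (2021) argue informally that noise spread evenly over the spectrum yields no second descent. For Gaussian mixtures, Buna et al. (2026) obtain minimax rates for early stopping.

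Closest to our question, Boncoraglio & Zdeborová (2026) find, for kernel gradient flow in a teacher–student model, the exact boundary between curves that always decrease and curves that eventually increase. That boundary does not depend on the initialization. Their criterion does not count turning points, and they locate the optimum by comparing candidate minima.

In this article we count the turning points in the model of Liao & Couillet (2018). That paper plots the optimal stopping time against the initialization variance, but does not ask whether this time is unique, or even finite. Neither is evident. The signal can be carried by an isolated eigenvalue arbitrarily far from the noise eigenvalues, which is the kind of time-scale separation known to cause double descent. Moreover, the error depends on a ratio of spectral integrals and cannot be analyzed one eigenvalue at a time.

We show that neither this separation nor label noise ever creates a second descent, whereas weight decay does, precisely in the overparameterized regime. We also find a phase transition in the initialization variance, beyond which the optimal stopping time is infinite.

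*Notations*: Vectors and matrices are in bold. We write $(x)^+=\max(x,0)$, and $Q$ is the standard Gaussian tail function. The relation $a\asymp b$ means that $a/b$ stays between two positive constants in the limit considered. Primes on functions denote derivatives.

Section 2 describes the model and Section 3 the tools. The main results are in Section 4. They are discussed in Section 5 and compared with published values in Section 6. Section 7 concludes, and the proofs are completed in the Supplementary Material.

## 2. Problem Statement

Let $\mathbf X=\boldsymbol\mu\mathbf y^{\mathsf T}+\mathbf Z\in\mathbb R^{p\times n}$, where $\mathbf y\in\{\pm1\}^n$ lists the classes and $\mathbf Z$ has i.i.d. $\mathcal N(0,1)$ entries. The observed labels $\tilde{\mathbf y}$ are obtained by flipping each entry of $\mathbf y$ independently with probability $\varepsilon\in[0,1/2)$. Set $\beta=1-2\varepsilon$. For a weight decay $\gamma\ge0$, the loss is

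$$L(\mathbf w)=\frac1{2n}\|\tilde{\mathbf y}-\mathbf X^{\mathsf T}\mathbf w\|^2+\frac\gamma2\|\mathbf w\|^2 .$$

The case $\varepsilon=\gamma=0$ is that of Liao & Couillet (2018). With the learning rate absorbed into time and $\mathbf S=\frac1n\mathbf X\mathbf X^{\mathsf T}$, the flow $\mathbf w'=-\nabla L(\mathbf w)$ has the solution

$$\mathbf w(t)=f_t(\mathbf S)\mathbf w_0+\phi_t(\mathbf S)\tfrac1n\mathbf X\tilde{\mathbf y},\qquad f_t(x)=e^{-t(x+\gamma)},\quad \phi_t(x)=\int_0^tf_u(x)\,du. \tag{1}$$

A new datum is misclassified with probability $R^{(n)}(t)=Q(\boldsymbol\mu^{\mathsf T}\mathbf w(t)/\|\mathbf w(t)\|)$. We study the limit $R(t)$ of this curve as $n,p\to\infty$.

We call $R$ *U-shaped* if $R'<0$ on $[0,t_{opt})$ and $R'>0$ on $(t_{opt},\infty)$ for some finite $t_{opt}>0$. It has a *second descent* if $R'$ is positive at some time and negative at a later time.

## 3. Preliminaries

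### 3.1 Three spectral measures

For $c,s>0$, let $\lambda_\pm=(1\pm\sqrt c)^2$, $\lambda_s=(s+1)(s+c)/s\ge\lambda_+$ and $\nu_0=(1-1/c)^+$. Consider the probability measures

$$\omega(dx)=\frac{\sqrt{(x-\lambda_-)^+(\lambda_+-x)^+}}{2\pi c}\,dx,\qquad \nu=\frac{\omega}{x}+\nu_0\delta_0,\qquad \rho=\frac cs\,\frac{\omega}{\lambda_s-x}+\Big(1-\frac c{s^2}\Big)^+\delta_{\lambda_s}.$$

Here $\omega$ is a semicircle law of mean $1+c$ and $\nu$ is the Marčenko–Pastur law. The measure $s\rho$ is the one denoted $\mu(dx)$ by Liao & Couillet (2018). Our proofs rest on the identities

$$x\,\nu(dx)=\omega(dx)=\frac sc(\lambda_s-x)\,\rho(dx), \tag{2}$$

in which both atoms vanish.

### 3.2 Stochastic ordering

We use the following classical facts (Shaked & Shanthikumar, 2007, Chapter 1). Suppose two densities satisfy $q_2(u)q_1(v)\le q_1(u)q_2(v)$ for all $u<v$, that is, $q_2/q_1$ is nondecreasing. Then $q_2$ is *stochastically larger* than $q_1$: its quantile function is pointwise at least as large, and so is the mean it gives to any nondecreasing function.

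Call $q\ge0$ on $(0,\infty)$ *geometrically concave* if $v\mapsto\log q(e^v)$ is concave. For $q$ positive and smooth on an interval and zero elsewhere, this means that $xq'(x)/q(x)$ is nonincreasing there. A semicircle density on $(a,b)$ with $a\ge0$ qualifies, since $2xq'/q=x/(x-a)-x/(b-x)$. The next lemma is a standard instance of total positivity (Karlin, 1968).

**Lemma 1.** *Let $q$ be geometrically concave, let $k>0$ be a function, and let $X_t$ have density proportional to $k(tx)q(x)$. Then $tX_t$ is stochastically nondecreasing in $t>0$. In particular, if $\hat q$ is the Laplace transform of $q$, then $-t\hat q'(t)/\hat q(t)$ is nondecreasing and $\hat q(2t)/\hat q(t)$ is nonincreasing.*

*Proof.* The density of $tX_t$ is proportional to $k(u)q(u/t)$. Concavity gives $q(u/t_2)q(v/t_1)\le q(u/t_1)q(v/t_2)$ for $u<v$ and $t_1<t_2$, which proves the first claim. For $k(u)=e^{-u}$, the mean of $tX_t$ is $-t\hat q'/\hat q$. The last claim follows by logarithmic differentiation. ∎

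## 4. Temporal Shape of the Generalization Performance

**Assumption 1 (Growth Rate).** As $n\to\infty$, $p/n\to c\in(0,\infty)$, the class proportions converge in $(0,1)$, and $\|\boldsymbol\mu\|^2=s>0$ is fixed.

**Assumption 2 (Random Initialization).** $\mathbf w_0=\sigma\mathbf u/\sqrt p$ with $\sigma>0$. The entries of $\mathbf u$ are independent of the data and labels, and are i.i.d. from a fixed centered law with unit variance and finite fourth moment.

Put $b_1=(1-\beta^2)s$ and $\ell(x)=\beta^2(s+c)+b_1(\lambda_s-x)$, and define

$$A=\int\phi_t\,d\rho,\qquad B=\int\ell\,\phi_t^2\,d\rho,\qquad N=\int f_t^2\,d\nu .$$

Our starting point is a routine extension of Theorem 1 of Liao & Couillet (2018).

**Proposition 1 (Limiting Curve).** *In probability, uniformly on bounded time intervals and together with all its derivatives, $R^{(n)}$ converges to*

$$R(t)=Q\Big(\frac{\beta sA}{\sqrt{B+\sigma^2N}}\Big). \tag{3}$$

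Let $h=A'=\int f_t\,d\rho$ and $M=-N'/2=\int(x+\gamma)f_t^2\,d\nu$. Differentiating (3) gives

$$\operatorname{sign}R'(t)=\operatorname{sign}\big(K(t)-\sigma^2\big),\qquad K=\frac PD,\quad P=\tfrac12AB'-hB,\quad D=hN+AM. \tag{4}$$

Thus $P$ measures the speed of overfitting, and $D>0$ the speed at which the initialization loses its influence. The function $K$ does not depend on $\sigma$, and $K(0)=0$.

To decide whether $K$ is monotone, we compare both $P$ and $D$ with

$$\Gamma(t)=\int f_t\phi_t\,d\omega ,$$

which involves neither the signal nor the label noise. Let $\Delta=((\sqrt c-1)^+)^2$. For $c>1$ this is the gap between the zero eigenvalues of $\mathbf S$ and the rest of its limiting spectrum.

**Lemma 2.** *For all parameters, $P/\Gamma$ is positive and nondecreasing on $(0,\infty)$.*

**Lemma 3.** *The ratio $h/\Gamma$ is nonincreasing. So is $M/\Gamma$, provided that*

$$\gamma=0\quad\text{or}\quad\gamma\ge\min(30\Delta,\,1+c). \tag{5}$$

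Under (5), Lemma 3 yields $D'=h'N+AM'-hM\le(\Gamma'/\Gamma)D-hM$. Together with Lemma 2,

$$\frac{K'}K\ge\frac{hM}D>0. \tag{6}$$

It remains to find the limit of $K$ at infinity, which leads to the following theorems.

### 4.1 Training without weight decay

Set $\sigma_c=\infty$ for $c\le1$. For $c>1$, set

$$\sigma_c^2=\frac c{c-1}\left[\beta^2\Big(\frac1\Delta-\frac c{(c-1)(s+c)}\Big)+(1-\beta^2)\Big(\frac{(s+\sqrt c)^2}{(s+c)\Delta}-\frac1{c-1}\Big)\right]. \tag{7}$$

**Theorem 1 (Single Descent).** *Let Assumptions 1 and 2 hold and $\gamma=0$. Then $K$ is an increasing bijection from $(0,\infty)$ onto $(0,\sigma_c^2)$, with $K'>0$. Consequently:*

1. *If $\sigma<\sigma_c$, then $R$ is U-shaped, and $t_{opt}=K^{-1}(\sigma^2)$ is an analytic, strictly increasing function of $\sigma$.*
2. *If $\sigma\ge\sigma_c$, then $R'(t)<0$ for all $t$.*

### 4.2 Training with weight decay

For $c>1$ and $\gamma=0$, the error converges as $t\to\infty$ to

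$$R_{LS}(\sigma)=Q\Big(\frac{\beta sA_\infty}{\sqrt{B_\infty+\nu_0\sigma^2}}\Big),\qquad A_\infty=\frac1{s+c},\quad B_\infty=\frac{\beta^2c}{(c-1)(s+c)}+\frac{1-\beta^2}{c-1}. \tag{8}$$

The term $\nu_0\sigma^2$ comes from the part of $\mathbf w_0$ frozen in the kernel of $\mathbf S$ (Advani & Saxe, 2017). Weight decay erases this part, a mechanism known from the study of grokking (Levi et al., 2023). The next theorem shows that a second descent of the flow requires such a kernel.

**Theorem 2 (Second Descent).** *Let Assumptions 1 and 2 hold and $\gamma>0$.*

1. *If $c\le1$, or if $\gamma\ge\min(30\Delta,1+c)$, then $R$ is U-shaped for every $\sigma$.*
2. *If $c>1$ and $\gamma\le\Delta$, then $R$ is never U-shaped. There is $\sigma_d\in(0,\infty)$ such that $R$ has a second descent for $\sigma<\sigma_d$ and is strictly decreasing for $\sigma\ge\sigma_d$.*
3. *Fix $c>1$, $s$, $\varepsilon$ and $\sigma\ne\sigma_c$, and let $\gamma$ be small enough. If $\sigma>\sigma_c$, then $R$ is strictly decreasing. If $\sigma<\sigma_c$, then $R$ has exactly two critical points, a minimum $t_1$ and a maximum $t_2>t_1$. As $\gamma\to0$, $t_1$ tends to the time $t_{opt}$ of Theorem 1, $R(t_2)\to R_{LS}(\sigma)$ and $R(\infty)\to R_{LS}(0)$.*

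By part 3, neither the rise nor the second descent flattens as $\gamma\to0$. The same number $\sigma_c$ is thus the threshold for over-training without weight decay and for double descent with small weight decay.

### 4.3 Finite step size

Now let $\gamma=0$ and $\mathbf w_{k+1}=\mathbf w_k-\alpha\nabla L(\mathbf w_k)$. The limiting error $R_k$ is given by (3), with $f_k(x)=(1-\alpha x)^k$ and $\phi_k=\alpha\sum_{j<k}f_j$. Let $\lambda_{\max}$ be the top of the support of $\rho$, namely $\lambda_s$ if $s>\sqrt c$ and $\lambda_+$ otherwise.

**Theorem 3 (Gradient Descent).** *Let Assumptions 1 and 2 hold and $0<\alpha\lambda_{\max}\le1$. If $\sigma<\sigma_c$, then $R_k$ strictly decreases and then strictly increases, with at most one tie at the minimum. If $\sigma\ge\sigma_c$, it strictly decreases for all $k$.*

*The constant $1$ cannot be improved. For fixed $\alpha\lambda_{\max}\in(1,2)$ and fixed $c,\varepsilon,\sigma$, the number of strict local minima of $R_k$ tends to infinity as $s\to\infty$.*

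In particular, the critical variance does not depend on the step size in the range $\alpha\lambda_{\max}\le1$.

## 5. Discussions

**Remark 1 (What a Second Descent Requires).** If $\mathbf w_0=\mathbf 0$, then (4) and Lemma 2 give $R'>0$ for all $t>0$. A second descent of the flow therefore needs three things at once: $c>1$, $\gamma>0$ and $\sigma>0$. Whether it is possible does not depend on $s$ or $\varepsilon$. The supremum of the weight decays that allow it lies between $\Delta$ and $\min(30\Delta,1+c)$, and these bounds are equivalent as $c\to\infty$.

**Remark 2 (Finite Dimension).** In the U-shaped cases of Theorems 1 and 2, the zero of $R'$ is simple by (6). Fix $T>t_{opt}$. By Proposition 1, with probability tending to one the random curve $R^{(n)}$ has exactly one critical point in $[0,T]$, and this point converges to $t_{opt}$.

### 5.1 The optimal stopping time

Let $\gamma=0$. The asymptotics of $K$ in Section A.4 give, as $\sigma\to0$,

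$$t_{opt}\sim\Big(\frac{4\sigma^2}{c(s+c)}\Big)^{1/4}\ \text{ if }\varepsilon=0,\qquad t_{opt}\sim\Big(\frac{\sigma^2}{2\varepsilon(1-\varepsilon)sc}\Big)^{1/3}\ \text{ if }\varepsilon>0 .$$

Any amount of label noise thus changes the exponent. As $\sigma\uparrow\sigma_c$, there are three regimes:

$$t_{opt}=\frac{\log\sigma^2}{\lambda_-}+O(1)\ \ (c<1),\qquad t_{opt}\asymp\sigma^2\ \ (c=1),\qquad t_{opt}\asymp\frac1{\sigma_c^2-\sigma^2}\ \ (c>1).$$

### 5.2 Standard initialization

The transition occurs at ordinary parameter values. With clean labels, $\sigma_c^2<c/((c-1)\Delta)$, which is below $1$ for $c\ge5$. Hence, with initial weights of variance $1/p$ and $c\ge5$, the unregularized classifier never over-trains, whatever the signal strength.

For $c=s=4$ and $\varepsilon=0$, one finds $\sigma_c^2=10/9$. Take $\sigma^2=1$. Without weight decay, $B\ge(s+c)A^2$, $A\le A_\infty$ and $N\ge\nu_0$, so the error never falls below $Q(4/\sqrt{56})>0.29$. With a small weight decay, the first minimum is therefore above $29\%$, while the second descent ends near $R_{LS}(0)\approx11\%$.

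## 6. Numerical Validations

As a check on (4), we use the optimal stopping times in Figure 3 of Liao & Couillet (2018), where $c=1/2$, $s=4$ and $\varepsilon=\gamma=0$. Their times are multiplied by their learning rate $0.01$. Theorem 1 predicts $K(t_{opt})=\sigma^2$. We evaluate $K$ using (2) and the three-node Gauss rule for $\omega$, with nodes $\frac12,\frac32,\frac52$ and weights $\frac14,\frac12,\frac14$.

| $\sigma^2$ | reported $t_{opt}$ | $K(t_{opt})$ |
|---|---|---|
| 0.0100 | 0.41 | 0.0105 |
| 0.0316 | 0.60 | 0.0337 |
| 0.100 | 0.98 | 0.102 |

The discrepancies amount to less than two steps of the reported time grid. No proof relies on these values.

## 7. Conclusion

For the two-class Gaussian mixture, unregularized gradient descent with a moderate step has a single descent, and a finite optimal stopping time exactly when $\sigma<\sigma_c$. A second descent of the flow appears only when weight decay acts on a randomly initialized, overparameterized classifier.

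Some questions remain open. For $c>1$ and $0<\gamma<\min(30\Delta,1+c)$, we count the critical points exactly only when $\gamma$ is small. We do not know whether a third descent can occur in this range, and the constant $30$ is not optimized. Our statements also take $n\to\infty$ before $t\to\infty$, and do not cover varying step sizes.

---

# Supplementary Material

## A. Proofs

Throughout, $g(u)=\int e^{-ux}\omega(dx)$ and $\rho_t=f_t\rho/h(t)$. The probability measure $\rho_t$ does not depend on $\gamma$ and is stochastically nonincreasing in $t$.

### A.1 Proof of Proposition 1

Let $\mathbf b=\mathbf X\mathbf y/n$. We use the following result of Liao & Couillet (2018, Supplementary Material, A.1–A.2), stated after applying Cauchy's formula to their resolvent limits. Almost surely $\|\mathbf S\|$ is bounded and, for every entire function $u$,

$$\boldsymbol\mu^{\mathsf T}u(\mathbf S)\mathbf b\to s\!\int\! u\,d\rho,\qquad \mathbf b^{\mathsf T}u(\mathbf S)\mathbf b\to(s+c)\!\int\! u\,d\rho,\qquad \tfrac1p\operatorname{tr}u(\mathbf S)\to\int\! u\,d\nu .$$

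Write $\tilde{\mathbf y}=\beta\mathbf y+\boldsymbol\xi$. The entries of $\boldsymbol\xi$ are independent, bounded, centered and of variance $1-\beta^2$. Insert (1) into $\boldsymbol\mu^{\mathsf T}\mathbf w$ and $\mathbf w^{\mathsf T}\mathbf w$, and condition on $\mathbf X$. The random terms are linear, bilinear or quadratic forms in $\boldsymbol\xi/\sqrt n$ and $\mathbf w_0$ with coefficients of bounded norm, so they have variance $O(1/n)$. Only the quadratic forms have nonzero mean. Hence, in probability, $\boldsymbol\mu^{\mathsf T}\mathbf w\to\beta sA$ and

$$\mathbf w^{\mathsf T}\mathbf w\to\beta^2(s+c)\int\phi_t^2\,d\rho+(1-\beta^2)c\int x\phi_t^2\,d\nu+\sigma^2N=B+\sigma^2N,$$

where the equality uses (2).

This holds for every complex $t$. Both quantities are entire in $t$ and, with probability tending to one, uniformly bounded on each disc. Cauchy's estimates then give locally uniform convergence of all derivatives. Since $N>0$ for real $t$, the claim follows. The same computation with polynomials gives $R_k$ in Section 4.3. ∎

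### A.2 Proof of Lemma 2

In this proof only, translate $\rho$, $\omega$, $\ell$ and $\lambda_s$ by $\gamma$, so that $f_t(x)=e^{-tx}$. The second identity in (2) is preserved. Symmetrizing the definition of $P$ gives

$$P=\iint_{x<y}\big[\ell(x)\phi_t(x)-\ell(y)\phi_t(y)\big]\big[f_t(x)\phi_t(y)-f_t(y)\phi_t(x)\big]\rho(dx)\rho(dy). \tag{9}$$

For $0<x<y$, define

$$G(t,x,y)=\int_0^te^{-uy}\big(1-e^{-(t-u)(y-x)}\big)du,\qquad U(t,x,y)=\frac{1-\phi_t(y)/\phi_t(x)}{y-x}.$$

Both are positive. The first bracket in (9) equals $\phi_t(x)(y-x)(b_1+\ell(y)U)$ and the second equals $f_t(x)G$. Hence $P>0$.

The smaller variable satisfies $x<\lambda_s$, so it never sits at the atom of $\rho$. By (2),

$$\frac P\Gamma=\frac cs\,\mathbb E\,F_t(X_t),\qquad F_t(x)=\int_{y>x}\frac{y-x}{\lambda_s-x}\,G\,\big(b_1+\ell(y)U\big)\,\rho(dy),$$

where $X_t$ has law $f_t\phi_t\,\omega/\Gamma$.

*Step 1: a coupling.* Fix $t_1<t_2$. For $x<y$,

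$$\partial_t\log\frac{\phi_t(y)}{\phi_t(x)}=-\frac{f_t(x)G}{\phi_t(x)\phi_t(y)}<0. \tag{10}$$

So $f_{t_2}\phi_{t_2}/(f_{t_1}\phi_{t_1})$ is decreasing, and $X_{t_2}$ is stochastically smaller than $X_{t_1}$. On the other hand, Lemma 1 with $k(u)=e^{-u}(1-e^{-u})/u$ shows that $t_2X_{t_2}$ is stochastically larger than $t_1X_{t_1}$.

Realize $X_{t_1}$ and $X_{t_2}$ as their quantile functions at the same uniform variable. The resulting values $x_1,x_2$ satisfy both

$$x_2\le x_1\quad\text{and}\quad t_2x_2\ge t_1x_1. \tag{11}$$

*Step 2: monotonicity along the coupling.* We show that (11) implies $F_{t_2}(x_2)\ge F_{t_1}(x_1)$. The domain of integration can only grow. Fix $y\in(x_1,\lambda_s]$. The factor $(y-x)/(\lambda_s-x)$ is nonincreasing in $x$. The factor $G$ is increasing in $t$ and decreasing in $x$.

It remains to treat $U$, which has three properties:

- It increases in $t$, by (10).
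- It satisfies $U(rt,x/r,y)=rU(t,x,ry)$ for $r\ge1$.
- The product $yU$ is nondecreasing in $y$. Indeed,
$$yU=\frac{y-(1-e^{-ty})/\phi_t(x)}{y-x},$$
and the numerator is convex in $y$ and vanishes at $y=x$.

Take $r=x_1/x_2\ge1$, so that $t_2\ge rt_1$ by (11). Using the three properties in order,

$$U(t_2,x_2,y)\ge U(rt_1,x_1/r,y)=rU(t_1,x_1,ry)\ge U(t_1,x_1,y).$$

Thus $F_{t_2}(x_2)\ge F_{t_1}(x_1)$, and taking expectations proves the lemma. ∎

### A.3 Proof of Lemma 3

By (2), $\Gamma/h=\frac sc\int(\lambda_s-x)\phi_t(x)\rho_t(dx)$. The integrand is nondecreasing in $t$ and decreasing in $x$, so $\Gamma/h$ is nondecreasing. We turn to $M/\Gamma$.

*The case $\gamma\ge1+c$.* Since $f_t\phi_t$ decreases in $x$ and $\omega$ has mean $1+c$,

$$\Gamma'\ge-\int(x+\gamma)f_t\phi_t\,d\omega\ge-(1+c+\gamma)\Gamma\ge-2\gamma\Gamma .$$

As $M'\le-2\gamma M$, the claim follows.

*The case $\gamma=0$ or $c\le1$.* For any $\gamma$ and $c$ we have $\Gamma=\int_t^{2t}e^{-\gamma u}g(u)du$ and

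$$M=e^{-2\gamma t}g(2t)+\gamma N,\qquad N=e^{-2\gamma t}(\nu_0+I),\qquad I(t)=\int_{2t}^\infty g(u)\,du. \tag{12}$$

Hence $M/\Gamma=W/J$, where

$$W=g(2t)+\gamma I+\gamma\nu_0,\qquad J=t\int_1^2e^{\gamma t(2-v)}g(tv)\,dv .$$

By Lemma 1, $\kappa(u)=-ug'(u)/g(u)$ is nondecreasing. Let $\langle\cdot\rangle$ average over $v\in[1,2]$ with weight $e^{\gamma t(2-v)}g(tv)$. This weight is decreasing, so $\langle v\rangle\le3/2$, and

$$j:=\frac{tJ'}J=1+\big\langle\gamma t(2-v)-\kappa(tv)\big\rangle\ge1+\frac{\gamma t}2-\kappa(2t). \tag{13}$$

Next, $t\,\partial_tg(2t)=-\kappa(2t)g(2t)$. Since $g(u)=O(u^{-3/2})$,

$$tI'=-2tg(2t)=\int_{2t}^\infty(ug(u))'\,du=\int_{2t}^\infty(1-\kappa(u))g(u)\,du\le(1-\kappa(2t))I\le jI .$$

Combining these,

$$jW-tW'\ge(1+\gamma t/2)\,g(2t)+\gamma\nu_0\,j. \tag{14}$$

So $(W/J)'\le0$ wherever the right side of (14) is nonnegative. This holds for all $t$ when $\gamma\nu_0=0$.

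*The case $c>1$ and $\gamma\ge30\Delta$.* By (14), only times with $j<0$ need attention. Put $r=\sqrt c$ and $\gamma_1=\gamma-3\Delta$, so that $\gamma_1\ge27\Delta$ and $\gamma/\gamma_1\le10/9$.

Under the law proportional to $e^{-ux}\omega(dx)$, the variable $z=x-\Delta$ has density proportional to $e^{-uz}\sqrt{z(4r-z)^+}$. It is stochastically smaller than a Gamma variable of shape $3/2$ and rate $u$. It is also stochastically smaller than its version at $u=0$, which has mean $2r$. Therefore

$$\kappa(u)\le\Delta u+\min(3/2,\,2ru). \tag{15}$$

The equality in (13) now gives $j\ge1+\gamma_1t/2-\min(3/2,3rt)$. Hence $j<0$ forces

$$\frac1{3r}<t<\frac1{\gamma_1},\qquad |j|\le\frac{1-\gamma_1t}2 .$$

In particular $27(r-1)^2\le\gamma_1<3r$, so $r<1.4$. Also $\Delta t<1/27$, so

$$(1+\gamma t/2)e^{-2\Delta t}\ge(1+15\Delta t)(1-2\Delta t)\ge1.$$

By (15), $u^{3/2}e^{\Delta u}g(u)$ is nondecreasing. By Jensen's inequality, $e^{\Delta u}g(u)\ge e^{-2ru}$. Comparing $u=2t$ with $u=2/(3r)$, we obtain

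$$(3rt)^{3/2}(1+\gamma t/2)\,g(2t)\ge e^{-4/3}>\tfrac14 .$$

For the other term of (14), use $\nu_0\le2\sqrt\Delta/r$ and $\max_{0\le u\le1}u^{3/2}(1-u)<0.186$:

$$(3rt)^{3/2}\gamma\nu_0|j|\le\sqrt r\,\frac\gamma{\gamma_1}\sqrt{\frac{27\Delta}{\gamma_1}}\,(\gamma_1t)^{3/2}(1-\gamma_1t)<\sqrt{1.4}\cdot\tfrac{10}9\cdot0.186<\tfrac14 .$$

The right side of (14) is therefore positive. ∎

### A.4 Proof of Theorem 1 and of the estimates in Section 5.1

By (6), only the behavior of $K$ at the endpoints is needed.

Near $\lambda_-$, both $\rho$ and $\omega$ have densities of order $\sqrt{x-\lambda_-}$. With $a=\lambda_-+\gamma$, Laplace's method gives, as $t\to\infty$,

$$g(t)\asymp t^{-3/2}e^{-\lambda_-t},\qquad h(t)\asymp t^{-3/2}e^{-at},\qquad\int(x-\lambda_-)\,d\rho_t\asymp\frac1t. \tag{16}$$

For any $\gamma\ge0$,

$$\frac Ph=A\int\ell\phi_t\,d\rho_t-B,\qquad\frac Dh=N+\frac{AM}h. \tag{17}$$

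If $a>0$, then $\phi_t\to1/(x+\gamma)$ uniformly and exponentially fast on the support of $\rho$. Hence

$$\frac Ph\to\Pi:=\int\frac1{x+\gamma}\Big(\frac{\ell(\lambda_-)}a-\frac{\ell(x)}{x+\gamma}\Big)\rho(dx)>0. \tag{18}$$

Now let $\gamma=0$, so that $M=g(2t)$.

*The case $c<1$.* Here $N\le e^{-2\lambda_-t}$ and $M/h\asymp e^{-\lambda_-t}$. So $K\asymp e^{\lambda_-t}$.

*The case $c=1$.* Here $A$ is bounded, $D\asymp t^{-3/2}$ and $\Gamma\asymp t^{-1/2}$. Lemma 2 bounds $P/\Gamma$ from below for $t\ge1$. Also $P\le AB'/2=O(\int_t^{2t}h)=O(t^{-1/2})$. So $K\asymp t$.

*The case $c>1$.* Here $D/h=\nu_0+O(e^{-\lambda_-t})$, so $K\to\Pi/\nu_0$. The derivative of $\ell(x)/x$ is continuous and negative on $[\lambda_-,\lambda_s]$. Thus (16) and (17) give $\Pi/\nu_0-K\asymp1/t$.

To compute $\Pi$, recall that $\int x^{-1}d\omega=1/c$ and $\int x^{-2}d\omega=1/(c(c-1))$ for $c>1$. Integrating $x^{-1}$ and then $x^{-2}$ against the second identity in (2) yields

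$$\int\frac{d\rho}x=\frac1{s+c},\qquad\int\frac{d\rho}{x^2}=\frac c{(c-1)(s+c)^2}.$$

These give (8). Finally, $\Pi=A_\infty\ell(\lambda_-)/\Delta-B_\infty$ and $\ell(\lambda_-)=\beta^2(s+c)+(1-\beta^2)(s+\sqrt c)^2$. So $\Pi/\nu_0$ equals (7).

*Small times.* As $t\to0$, $D\to1$ and the second bracket of (9) is equivalent to $(y-x)t^2/2$. The first bracket is equivalent to $b_1(y-x)t$ if $\varepsilon>0$, and to $(s+c)(y-x)t^2/2$ if $\varepsilon=0$. By (2),

$$\iint_{x<y}(y-x)^2\,d\rho\,d\rho=\operatorname{Var}(\rho)=\frac cs(\lambda_s-1-c)-\frac{c^2}{s^2}=c.$$

Hence $K\sim b_1ct^3/2$ if $\varepsilon>0$, and $K\sim c(s+c)t^4/4$ if $\varepsilon=0$. Inverting these estimates gives Section 5.1. ∎

### A.5 Proof of Theorem 2

*Part 1.* Condition (5) holds, so $K'>0$. We have $M\le(\lambda_++\gamma)N$. If $c\le1$, then $N\le e^{-2at}$. If $c>1$, then $N\le e^{-2\gamma t}$, and $2\gamma>a$ because $\gamma>\Delta$. In both cases $D/h\to0$ by (16) and (17). So $K\to\infty$ by (18), and (4) concludes.

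*Part 2.* By (12) and (16),

$$D/h\ge\gamma\nu_0Ae^{-2\gamma t}/h\asymp t^{3/2}e^{(\Delta-\gamma)t}\to\infty .$$

Thus $K$ is positive and analytic on $(0,\infty)$ and tends to zero at both ends. The claim follows from (4) with $\sigma_d^2=\max K$.

*Part 3.* The derivative $R'$ has the sign of $\Psi=(P-\sigma^2D)/h$. By (12), $\Psi=\Psi_1-\sigma^2Y$, where

$$Y=\frac{\gamma AN}h,\qquad\Psi_1=\frac Ph-\sigma^2N-\sigma^2\frac{Ae^{-2\gamma t}g(2t)}h .$$

Below, $o(1)$ refers to the joint limit $t\to\infty$, $\gamma\to0$, with no constraint between the two. In this limit $\rho_t\to\delta_\Delta$, while $f_t\to0$ and $\phi_t\to1/x$ uniformly on the support of $\rho$. Hence $P/h\to\nu_0\sigma_c^2$ and

$$(P/h)'=h\int\ell\phi_t\,d\rho_t+A\int\ell f_t\,d\rho_t-A\operatorname{Cov}_{\rho_t}(\ell\phi_t,x)-B'\to0 .$$

By (12), $N=\nu_0e^{-2\gamma t}+o(1)$ and $0\le-N'/N\le2\gamma+2g(2t)/\nu_0=o(1)$. The last term of $\Psi_1$ is $O(e^{-\Delta t})$ and has a bounded logarithmic derivative. Since $-h'/h\ge\Delta$, we conclude that

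$$\Psi_1=\nu_0(\sigma_c^2-\sigma^2e^{-2\gamma t})+o(1),\qquad\Psi_1'=o(1),\qquad Y'/Y\ge\Delta-o(1). \tag{19}$$

Two further observations hold as $\gamma\to0$. First, $Y\ge\gamma\nu_0Ae^{(\Delta-\gamma)t}$ tends to infinity uniformly on $t\ge\gamma^{-1/2}$, so $\Psi<0$ there. Second, on each fixed interval $[0,T]$, $\Psi$ converges in $C^1$ to its value at $\gamma=0$.

Suppose $\sigma>\sigma_c$. For large $T$ and small $\gamma$, (19) gives $\Psi\le\Psi_1<0$ on $[T,\gamma^{-1/2}]$. Theorem 1 gives $\Psi<0$ on $[0,T]$. So $\Psi<0$ everywhere.

Suppose $\sigma<\sigma_c$. By (19), there are $\delta>0$ and $T>t_{opt}$ such that, for small $\gamma$ and all $t\ge T$,

$$\Psi_1\ge\delta,\qquad Y'/Y\ge\Delta/2,\qquad|\Psi_1'|<\delta\Delta/2.$$

By Theorem 1 and the $C^1$ convergence, $\Psi$ has a single zero $t_1$ in $[0,T]$, with $t_1\to t_{opt}$ and $\Psi(T)>0$. At any zero in $[T,\infty)$ we have $\sigma^2Y=\Psi_1$, so $\Psi'=\Psi_1'-\Psi_1Y'/Y<0$. There is therefore exactly one such zero $t_2$.

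Since $T$ may be taken arbitrarily large, $t_2\to\infty$. Also $\gamma t_2\le\sqrt\gamma\to0$. Hence $N(t_2)\to\nu_0$ and $R(t_2)\to R_{LS}(\sigma)$. Finally, $N(\infty)=0$ for $\gamma>0$, so $R(\infty)\to R_{LS}(0)$. ∎

### A.6 Proof of Theorem 3

Write $A_k,B_k,N_k$ for the discrete quantities, and set $h_k=\int f_k\,d\rho$ and $g_k=\int f_k\,d\omega$. Then $A_{k+1}=A_k+\alpha h_k$. On $[0,\lambda_{\max}]$, every $f_k$ is nonnegative, nonincreasing and convex. Define

$$\tau_k=\frac{A_k}{A_k+A_{k+1}},\qquad\Phi_k=\phi_k+\tau_k\alpha f_k,\qquad\bar f_k=(1-\tau_k)f_k+\tau_kf_{k+1}.$$

The sequence $\tau_k\in[0,1/2)$ is nondecreasing, because $A_k$ increases and $h_k$ decreases.

The difference $R_{k+1}-R_k$ has the sign of

$$A_k^2(B_{k+1}+\sigma^2N_{k+1})-A_{k+1}^2(B_k+\sigma^2N_k)=\alpha(A_k+A_{k+1})(P_k-\sigma^2D_k).$$

This identity follows by factoring differences of squares under the integrals, with

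$$P_k=\int\ell\,\Phi_k(A_kf_k-h_k\phi_k)\,d\rho,\qquad D_k=h_k\bar N_k+A_k\bar M_k,$$

$$\bar N_k=\int f_k\bar f_k\,d\nu,\qquad\bar M_k=\int f_k\bar f_k\,d\omega .$$

*Step 1: $P_k/g_k$ is nondecreasing.* Symmetrizing as in (9) and using (2) gives $P_k/g_k=\frac cs\mathbb E\,F_k(X_k)$. Now $X_k$ has law $f_k\omega/g_k$, and

$$F_k(x)=\int_{y>x}\frac{y-x}{\lambda_s-x}\Big[b_1\Phi_k(x)+\ell(y)\frac{\Phi_k(x)-\Phi_k(y)}{y-x}\Big]G_k(x,y)\,\rho(dy),$$

$$G_k(x,y)=\alpha\sum_{j<k}f_j(y)\Big[1-\Big(\frac{1-\alpha y}{1-\alpha x}\Big)^{k-j}\Big].$$

Both $\Phi_k$ and $\Phi_{k+1}-\Phi_k$ are nonnegative combinations of the $f_j$. So each of the three factors in $F_k$ is nonnegative, nonincreasing in $x$ and nondecreasing in $k$. Since $X_k$ is stochastically nonincreasing, the claim follows.

*Step 2: $\bar M_k/g_k$ is nonincreasing.* Substitute $1-\alpha x=e^{-v}$. Up to a constant factor, $g_k=\int e^{-(k+1)v}q(v)\,dv$, where

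$$q(v)=\sqrt{(e^{-v_-}-e^{-v})(e^{-v}-e^{-v_+})}\ \text{ on }(v_-,v_+),\qquad0\le v_-<v_+\le\infty .$$

We have

$$\frac{2vq'}q=\frac v{v-v_-}\cdot\frac{v-v_-}{e^{v-v_-}-1}-\frac v{1-e^{v-v_+}},$$

which is decreasing. So $q$ and $e^{-v}q$ are both geometrically concave. Lemma 1, applied to each in turn, shows that $g_{2k+1}/g_k$ and $g_{2k}/g_k$ are nonincreasing. Now $\bar M_k=(1-\tau_k)g_{2k}+\tau_kg_{2k+1}$, with $g_{2k+1}\le g_{2k}$ and $\tau_k$ nondecreasing. This proves the claim.

*Step 3: $D_k/g_k$ is strictly decreasing.* By (2), $g_k/h_k$ is $s/c$ times the mean of $\lambda_s-x$ under $f_k\rho/h_k$. It is therefore nondecreasing, with a finite positive limit. Moreover,

$$\bar N_k-\alpha\bar M_k=\int f_{k+1}\bar f_k\,d\nu>\bar N_{k+1}.$$

With Step 2,

$$\frac{D_{k+1}}{g_{k+1}}\le\frac{h_k}{g_k}\bar N_{k+1}+(A_k+\alpha h_k)\frac{\bar M_k}{g_k}<\frac{D_k}{g_k}.$$

*Step 4: the threshold.* By Steps 1 and 3, $(P_k-\sigma^2D_k)/g_k$ is strictly increasing. It equals $-\sigma^2$ at $k=0$. It suffices to show that its limit is positive exactly when $\sigma<\sigma_c$.

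If $c\ne1$, then $\phi_k,\Phi_k\to1/x$ uniformly on the support of $\rho$, and $f_k\rho/h_k\to\delta_{\lambda_-}$. So $P_k/h_k\to\Pi$. Also $\bar N_k\to\nu_0$ and $\bar M_k\le(1-\alpha\lambda_-)^kg_k$, so $D_k/h_k\to\nu_0$. The limit thus has the sign of $\Pi-\sigma^2\nu_0$, as required.

If $c=1$, then $X_k\to0$ in probability. By monotonicity, $\lim_k\mathbb E\,F_k(X_k)\ge F_j(0^+)$ for every $j$. Since $\Phi_j(0)\ge j\alpha$, $\Phi_j(y)\le1/y$ and $G_j\ge G_1>0$, monotone convergence gives $F_j(0^+)\to\infty$. So $P_k/g_k\to\infty$, while $D_k/g_k\le1$.

*Sharpness.* Let $\alpha\lambda_s=1+\delta$ with $\delta\in(0,1)$, and let $s\to\infty$ with $k$ fixed. The mass of $\rho$ at $\lambda_s$ tends to one, $|\phi_k|\le k\alpha=O(1/s)$ on the support of $\rho$, and $\int\ell\,d\rho=O(s)$. Hence $sA_k\to1-(-\delta)^k$, $B_k\to0$ and $N_k\to1$, so

$$R_k\to Q\big(\beta(1-(-\delta)^k)/\sigma\big).$$

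This limit has a strict local minimum at every odd $k$. Any finite number of these minima persist for large enough $s$. ∎
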